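# Generalized Semi-Infinite Programming: Exact Conditions for a Smooth Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized semi-infinite problem (GSIP) is known to be transformable into a standard one (SIP) with $C^1$-constraints under lower level LICQ, and with Lipschitz constraints under MFCQ. These assumptions are replaced by necessary and sufficient ones. The index sets are supposed to be nonempty and uniformly bounded, with a local error bound for their graph, and no upper level variables are added. A $C^1$-transformation preserving the lower level values and minimizers exists for every $C^1$-constraint if and only if a rank condition holds. For $C^2$-data, a uniform version of this condition characterizes transformations with Lipschitz gradient. Under MFCQ, the index set mappings with a local $C^1$- or $C^2$-parameterization are also characterized. They form strictly smaller classes.

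**Keywords:** Semi-infinite programming, constraint qualifications, value function, Moreau envelope

**Mathematics Subject Classification 2020:** 90C34, 90C31, 49J53

## 1 Introduction

The subject of this paper is the problem

$$\text{GSIP:}\quad \min f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid g(x,y)\ge0\ \text{ for all } y\in Y(x)\},$$

$$Y(x)=\{y\in\mathbb R^r\mid v_l(x,y)\ge 0,\ l\in L\},$$

where $L$ is finite and $g,v_l\in C^1(\mathbb R^n\times\mathbb R^r)$. We work on an open set $U\subset\mathbb R^n$ and fix a compact box $Z\subset\mathbb R^r$ with

$$\emptyset\ne Y(x)\subset\operatorname{int}Z\qquad\text{for all }x\in U.\tag{1}$$

A problem with an index set independent of $x$ is called a SIP.

Still [15, Theorem 3] showed that, on a compact set of points $x$, a GSIP can be rewritten with finitely many Lipschitz constraints on fixed index sets if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $Y(x)$. Under the linear independence constraint qualification (LICQ) one obtains finitely many $C^1$-constraints on boxes, a result going back to Weber [16].

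We determine exactly which systems $(v_l)$ admit, for every $g$, a smooth transformation that preserves the lower level values and minimizers. Besides (1), we assume only an error bound that is weaker than MFCQ. For $C^1$-transformations, the condition is that the active gradients have the same rank with respect to $y$ as with respect to $(x,y)$. For $C^2$-data and $C^{1,1}$-transformations, it is a locally uniform version of this condition. One constraint on the box $Z$ always suffices. If the respective condition fails, then for some $g$ the constraint $g(x,y)\ge t$, $y\in Y(x)$, has no nondegenerate SIP description of that smoothness, on any compact index set.

Derivatives are row vectors, norms are Euclidean or spectral, and $C^{1,1}$ means differentiable with locally Lipschitz gradient. We write $p=(x,y)$ and

$$\Gamma=\{p\mid x\in U,\ y\in Y(x)\},\qquad L_0(p)=\{l\mid v_l(p)=0\},\qquad V(p)=\sum_{l\in L}\max\{0,-v_l(p)\}.$$

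The lower level problem $\min\{g(x,y)\mid y\in Y(x)\}$ has the value $\varphi(x)$ and the solution set $Y_*(x)$.

Section 2 introduces the rank conditions and gives examples. Section 3 studies a regularized lower level problem, which is used in Section 4 to prove the main theorem. Section 5 shows how far one can get by substituting the index variable, which is the method of [15] and [16].

## 2 Rank conditions and examples

Our basic assumption concerns the variables $x$ and $y$ jointly.

**A$_{\rm EB}$:** *Every point of $\Gamma$ has a neighborhood on which $\operatorname{dist}(p,\Gamma)\le\beta V(p)$ for some constant $\beta$.*

It is well known that A$_{\rm EB}$ holds under MFCQ with respect to $y$, or merely with respect to $(x,y)$, and also if all $v_l$ are affine. It allows equations, written as pairs of inequalities.

For $p\in\Gamma$ and $\lambda\in\mathbb R^{L_0(p)}$ put $\lambda D_xv=\sum_{l\in L_0(p)}\lambda_lD_xv_l(p)$, and define $\lambda D_yv$ and $\lambda Dv$ likewise. Let

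$$\kappa(p)=\inf\{\kappa\ge0\mid \|\lambda D_xv\|\le\kappa\|\lambda D_yv\|\ \text{ for all }\lambda\in\mathbb R^{L_0(p)}\}\in[0,\infty].$$

**R$_0$:** *At every $p\in\Gamma$, the relations $\lambda D_yv=0$, $\lambda\ge0$ imply $\lambda D_xv=0$.*

**R$_1$:** *At every $p\in\Gamma$, the relation $\lambda D_yv=0$ implies $\lambda D_xv=0$.*

**R$_2$:** *The function $\kappa$ is locally bounded on $\Gamma$.*

Clearly R$_2\Rightarrow$ R$_1\Rightarrow$ R$_0$. Replacing the conclusion by $\lambda=0$ turns R$_0$ into MFCQ and R$_1$ into LICQ.

At a given point, R$_1$ is equivalent to $\kappa(p)<\infty$. It is also equivalent to

$$\operatorname{rank}\,(D_yv_l(p))_{l\in L_0(p)}=\operatorname{rank}\,(Dv_l(p))_{l\in L_0(p)},\tag{2}$$

and to the existence of an $r\times n$ matrix $A$ with

$$D_xv_l(p)+D_yv_l(p)A=0,\qquad l\in L_0(p).\tag{3}$$

Moreover, $\kappa(p)$ is the least norm of a solution of (3). Such a solution is obtained by extending the linear map $\lambda D_yv\mapsto-\lambda D_xv$ by zero on the orthogonal complement of its domain.

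**Example 1** Let $U=(1,2)$ and let $Y(x)\subset\mathbb R^3$ be the octahedron given by the eight inequalities $x\pm y_1\pm y_2\pm y_3\ge0$. MFCQ holds, and LICQ fails at every vertex. For $A=y/x$ we have $D_xv_l+D_yv_lA=v_l/x$. Hence R$_2$ holds.

**Example 2** (cf. [15, Section 2]) Let $U=(-1,1)$ and $Y(x)=\{y\mid y\ge x,\ y\ge-x,\ y\le2\}$. MFCQ holds, but (2) fails at the origin. For $g=y$ we get $\varphi(x)=|x|$, so the set $\{(x,t)\mid t\le\varphi(x)\}$ has a re-entrant corner.

**Example 3** Let $U=(-\frac12,\frac12)$ and

$$Y(x)=\{y\in\mathbb R^2\mid 0\le y_1\le1,\ \ 0\le y_2\le2,\ \ y_2\ge q(x,y_1)\},\qquad q=(y_1^i-x^j)(x^2+y_1^2).$$

We take $(i,j)=(2,1),(1,1),(2,3)$, so that $\vartheta=j/i$ equals $\frac12,1,\frac32$. On $\Gamma$ we have $|q|<2$. MFCQ holds with the direction $(1-2y_1,-1)$ if $y_2=2$, and with $(1-2y_1,s)$, $s$ large, otherwise.

Two of the three constraints involving $y_2$ are active together only on the edge $y=(x^\vartheta,0)$, $x\ge0$. Off this edge, (3) is solved by $A=0$ or by $A=(0,D_xq)^T$. At the origin $Dq=0$, and $A=0$ is a solution. At the edge points with $x>0$, the only solution is

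$$A=(\vartheta x^{\vartheta-1},\,0)^T.\tag{4}$$

Thus R$_1$ holds in all three cases, whereas R$_2$ holds exactly for $\vartheta\ge1$.

## 3 The regularized lower level problem

For $c\ge0$ we define

$$F(x,y,z)=g(x,y)+\frac c2\|y-z\|^2,\qquad E(x,z)=\min_{y\in Y(x)}F(x,y,z),\tag{5}$$

and denote the set of minimizers by $P(x,z)$. For $c=0$ this is the lower level problem.

The partial Moreau envelope $E$ has been used to reformulate bilevel problems in [5] and [1], where its weak convexity and its subgradients are studied. We take this idea from there and use $z$ as the new index variable. Lemmas 1 and 2 are standard sensitivity analysis (cf. [6], [8], [11]). In particular, R$_0$ occurs in [8, Theorem 3.1] as a condition for Lipschitz continuity.

**Lemma 1** *Let A$_{\rm EB}$ hold.*

a. *The regular and the limiting normal cone to $\Gamma$ at $p$ both equal $N(p)=\{-\gamma Dv\mid \gamma\in\mathbb R^{L_0(p)},\ \gamma\ge0\}$.*

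b. *Let R$_0$ hold and let $B\subset U$ be a closed ball. Then $Y$ is Lipschitz on $B$ in the Hausdorff distance, and for some $\beta$,*

$$\operatorname{dist}(y,Y(x))\le\beta V(x,y)\qquad\text{on }B\times Z.\tag{6}$$

**Proof.** a. The elements of $N(p)$ are clearly regular normals. Conversely, let $\nu$ be a regular normal and $d$ a direction. Projecting $p+td$ onto $\Gamma$, using A$_{\rm EB}$ and letting $t\downarrow0$, we obtain

$$\nu d\le\beta\|\nu\|\sum_{l\in L_0(p)}\max\{0,-Dv_l(p)d\}.$$

The right-hand side is the support function of $\{-\gamma Dv\mid 0\le\gamma_l\le\beta\|\nu\|\}$, so $\nu$ lies in this set. Since $\beta$ is locally uniform, the representation passes to limits of regular normals.

b. By the Mordukhovich criterion [11, Theorem 9.40], a mapping with locally closed graph has the Aubin property at a point if no limiting normal to the graph has the form $(\xi,0)$, $\xi\ne0$. By part a, this is R$_0$. Since $Y$ is bounded, it is locally Lipschitz [11, Theorem 9.38], and hence Lipschitz on closed balls in $U$.

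Let $\ell$ be a Lipschitz constant on a ball slightly larger than $B$. Near a point of $\Gamma\cap(B\times Z)$ we have $\operatorname{dist}(y,Y(x))\le(1+\ell)\operatorname{dist}(p,\Gamma)$, so (6) holds there. Near any other point of $B\times Z$, the function $V$ is bounded away from zero. Compactness gives (6). □

**Lemma 2** *Let A$_{\rm EB}$ and R$_0$ hold. Then $\varphi$ and $E$ are locally Lipschitz, and $Y_*$ and $P$ are upper semicontinuous. For $c>0$ the following holds.*

a. *$E(x,z)\ge\varphi(x)$, with equality if and only if $z\in Y_*(x)$. In that case $P(x,z)=\{z\}$.*

b. *If $P(x,z)=\{y\}$ and $\kappa(x,y)<\infty$, then $E$ is strictly differentiable at $(x,z)$. The equation $\gamma D_yv=D_yF$ has a solution $\gamma\ge0$, and for every solution,*

$$D_xE=D_xg-\gamma D_xv,\qquad D_zE=c(z-y)^T.\tag{7}$$

**Proof.** The continuity statements follow from Lemma 1b and (1). Part a is immediate from (5).

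For part b, let $E$ be differentiable at $(x',z')$ and let $y'\in P(x',z')$. The function $F-E$ is nonnegative on $\Gamma\times\mathbb R^r$ and vanishes at $(x',y',z')$. Hence, at this point,

$$D_zE=c(z'-y')^T,\qquad (D_xE-D_xg,\,-D_yF)\in N(x',y').$$

If $(x',z')\to(x,z)$, then $y'\to y$. By Lemma 1a, every cluster point of the bounded gradients $DE(x',z')$ has the form (7) with $\gamma\ge0$ and $\gamma D_yv=D_yF$. Since $\kappa(x,y)<\infty$, the vector $\gamma D_yv$ determines $\gamma D_xv$. So the gradients converge. For a locally Lipschitz function this is equivalent to strict differentiability [3, Proposition 2.2.4 and Theorem 2.5.1]. □

For $C^1$-data we shall smooth $E$ away from the minimizers. The tool is the usual mollification with variable radius (cf. [4]).

**Lemma 3** *Let $u$ be locally Lipschitz on an open set $W$ and strictly differentiable at all points of a relatively closed set $\Sigma\subset W$. Let $\varepsilon$ be continuous and positive on $W\setminus\Sigma$. Then there is $G\in C^1(W)$ with $G=u$, $DG=Du$ on $\Sigma$ and $|G-u|\le\varepsilon$ on $W\setminus\Sigma$.*

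**Proof.** Put $d(w)=\min\{1,\operatorname{dist}(w,\Sigma)\}$. Take a smooth, locally finite partition of unity $(\chi_i)_{i\ge1}$ on $W\setminus\Sigma$ with compact supports $K_i$. Let $u_i$ be a mollification of $u$, defined near $K_i$, with radius at most $\min_{K_i}d$ and so small that

$$|u_i-u|\le\min\Big\{\varepsilon,\ \frac{2^{-i}d^2}{1+\max\|D\chi_i\|}\Big\}\quad\text{on }K_i.$$

Set $G=\sum\chi_iu_i$ off $\Sigma$ and $G=u$ on $\Sigma$. Off $\Sigma$ we have $|G-u|\le\min\{\varepsilon,d^2\}$. Hence $G$ is differentiable at the points of $\Sigma$, with $DG=Du$. Off $\Sigma$,

$$DG=\sum\chi_iDu_i+\sum(u_i-u)D\chi_i .$$

The second sum has norm at most $d^2$. The first, at $w$, is an average of gradients of $u$ at points within distance $d(w)$ of $w$. By strict differentiability, $DG(w)\to Du(\bar w)$ as $w\to\bar w\in\Sigma$. □

For $C^2$-data, the relevant values of $E$ come from a convex program, even if $Y(x)$ is not convex.

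**Lemma 4** *Let A$_{\rm EB}$ and R$_0$ hold, let $g,v_l\in C^2$, let $B\subset U$ be a closed ball, and put $m=\max_{B\times Z}g$. For all large $c$, the problem*

$$\tilde E(x,z)=\min_{y\in Z}\ \big[F(x,y,z)+c^{3/4}V(x,y)\big],\qquad (x,z)\in B\times\mathbb R^r,\tag{8}$$

*is strongly convex, and $\tilde E+\mu\|\cdot\|^2$ is convex for some $\mu$. Wherever $\tilde E<m+2$, we have $E=\tilde E$ and $P(x,z)$ is a singleton.*

**Proof.** Let $\Lambda\ge1$ bound the first and second derivatives of $g$ and the $v_l$ on $B\times Z$. Put $\mu=\Lambda(1+|L|c^{3/4})$. Then $g+c^{3/4}V+\frac\mu2\|p\|^2$ is convex on $B\times Z$. For large $c$ we have $c\ge2\mu$. The quadratic form

$$\tfrac c2\|y-z\|^2-\tfrac\mu2\|y\|^2+\mu\|z\|^2+\tfrac\mu2\|x\|^2$$

is then nonnegative, hence convex, and it is strongly convex in $y$. The sum of these two functions is the objective in (8) plus $\mu\|(x,z)\|^2$. Minimization over $y$ preserves joint convexity, so both convexity statements follow.

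Clearly $\tilde E\le E$. Suppose $\tilde E(x,z)<m+2$, let $y$ solve (8), and put $\Delta=m+2-\min_{B\times Z}g$. Then $c\|y-z\|\le\sqrt{2c\Delta}$ and $V=V(x,y)\le\Delta c^{-3/4}$. By (6) there is $y'\in Y(x)$ with $\|y'-y\|\le\beta V$. Thus

$$F(x,y',z)-F(x,y,z)\le\Big(\Lambda+\sqrt{2c\Delta}+\tfrac12\beta\Delta c^{1/4}\Big)\beta V\le c^{3/4}V$$

for all $c$ above a bound independent of $(x,z)$. Hence $E(x,z)=\tilde E(x,z)$. Every point of $P(x,z)$ now solves (8), and therefore equals $y$. □

We call a function $u$ *$C$-majorized at $w$* if, for some row vector $a$,

$$u(w+h)\le u(w)+ah+C\|h\|^2\quad\text{for all sufficiently small }h.$$

The admissible size of $h$ may depend on $w$ in any way. This is why nearly active constraints play no role in R$_2$.

**Lemma 5** *Let A$_{\rm EB}$ and R$_0$ hold, let $g,v_l\in C^2$ and $c\ge0$, and let $B\subset U$ be a closed ball. There is $C_B$, independent of $g$ and $c$, with the following property. If $x\in\operatorname{int}B$, $y\in P(x,z)$ and $\kappa=\kappa(x,y)<\infty$, then $E$ is $C$-majorized at $(x,z)$ with*

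$$C=C_B(1+\kappa^2)\big(1+\|DF(x,y,z)\|+\|D^2F(x,y,z)\|\big).$$

**Proof.** Let $A$ solve (3) with $\|A\|=\kappa$. For small $h$, the point $(x+h,y+Ah)$ lies in $B\times Z$ and the inactive constraints remain positive. The active constraints vanish to first order in $h$. If $\Lambda$ bounds the Hessians of the $v_l$ on $B\times Z$, then (6) yields

$$y+Ah+e(h)\in Y(x+h)\quad\text{with}\quad\|e(h)\|\le\tfrac12\beta|L|\Lambda(1+\kappa^2)\|h\|^2 .$$

Put $d=(h,Ah,s)$. Inserting this feasible point into (5) gives

$$E(x+h,z+s)\le E(x,z)+DF\,d+D_yF\,e(h)+\tfrac12d^TD^2F\,d+o(\|(h,s)\|^2).$$

Since $d$ is linear in $(h,s)$ and $\|d\|^2\le(1+\kappa^2)\|(h,s)\|^2$, the claim follows. □

The last lemma is a variant of Schwarz's classical concavity criterion.

**Lemma 6** *Let $u$ be continuous on an open ball. Suppose $u$ is $C$-majorized at all points but at most one, where it is $C'$-majorized for some $C'$. Then $u-C\|\cdot\|^2$ is concave.*

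**Proof.** Let $\psi$ be the restriction of $u-C\|\cdot\|^2$ to a line. At each nonexceptional point, $\psi$ is locally touched from above by an affine function.

Consider an interval $[t_0,t_1]$ without an exceptional interior point, and suppose $\psi$ lies somewhere below its chord $\psi_0$. For small $\epsilon>0$, the function $\psi-\psi_0+\epsilon(t-t_0)(t_1-t)$ has an interior minimum. There it is locally touched from above by a strictly concave function, which is impossible.

So $\psi$ is concave on every such interval. At the exceptional point the majorant gives $\psi'_+\le\psi'_-$. Hence $\psi$ is concave. □

## 4 Transformation of GSIP into SIP

In [15] and [16] the transformation is obtained from local coordinates for $Y(x)$. The discretization method of [13] assumes that a global parameterization is given. Nonsmooth reformulations by exact penalties are used in [12], and augmented Lagrangians, with multipliers as additional variables, in [10]. On the negative side, re-entrant corners are known to occur even in generic GSIP [14]. Here we keep the upper level variables and look for the precise borderline.

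Every closed set has the form $\{x\mid-\psi(x)\ge0\}$ with a nonnegative $\psi\in C^\infty$. A useful transformation must therefore preserve more than the feasible set. We use a strong notion for the existence statements and a weak one for their converses.

A function $G:U\times\mathbb R^r\to\mathbb R$ is an *exact transformation* of $g$ if

$$G(x,z)\ge\varphi(x)\ \text{ for all }(x,z),\qquad G(x,z)=\varphi(x)\iff z\in Y_*(x).$$

Then $\min_{z\in Z}G(x,z)=\varphi(x)$. In particular, for $x\in U$,

$$x\in M\iff G(x,z)\ge0\quad\text{for all }z\in Z,\tag{9}$$

and at feasible points both descriptions have the same active indices.

For the weak notion we consider the GSIP feasible set

$$\hat M=\{w=(x,t)\in U\times\mathbb R\mid g(x,y)\ge t\ \text{ for all }y\in Y(x)\}.$$

We call $\hat M$ a *regular SIP set of class $C^1$* if every $\bar w\in\hat M$ has an open neighborhood $W$ with

$$\hat M\cap W=\{w\in W\mid H(w,z)\ge0\ \text{ for all }z\in Z'\},\tag{10}$$

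where $Z'$ is a compact metric space, $H$ and $D_wH$ are continuous, and $D_wH(\bar w,z)\ne0$ whenever $H(\bar w,z)=0$. The last requirement is weaker than the usual Mangasarian–Fromovitz condition for SIP. The class is $C^{1,1}$ if, in addition, $D_wH$ is Lipschitz in $w$, uniformly in $z$.

**Theorem 1** *Let (1) and A$_{\rm EB}$ hold.*

a. *R$_0$ holds if and only if every $g\in C^1$ has a locally Lipschitz exact transformation.*

b. *The following are equivalent:*

- *(i) R$_1$ holds.*
- *(ii) Every $g\in C^1$ has an exact transformation $G\in C^1(U\times\mathbb R^r)$.*
- *(iii) For every $g\in C^1$, the set $\hat M$ is a regular SIP set of class $C^1$.*

c. *If all $v_l$ are $C^2$-functions, the following are equivalent:*

- *(i) R$_2$ holds.*
- *(ii) Every $g\in C^2$ has an exact transformation $G\in C^{1,1}(U\times\mathbb R^r)$.*
- *(iii) For every $g\in C^2$, the set $\hat M$ is a regular SIP set, with $Z'\subset\mathbb R^{n+1}$ and a quadratic polynomial $H$ in (10).*
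- *(iv) For every $g\in C^2$, the set $\hat M$ is a regular SIP set of class $C^{1,1}$.*

Part a is essentially the Mordukhovich criterion and is included for comparison. The new statements are b and c.

**Proof.**

**a.** Under R$_0$, take $G=E$ with $c=1$ and apply Lemma 2.

We prepare the converses of a and b together. Suppose that, at $\bar p=(\bar x,\bar y)\in\Gamma$, some $\lambda\in\mathbb R^{L_0(\bar p)}$ satisfies

$$\lambda D_yv=0,\qquad a:=\lambda D_xv\ne0.\tag{11}$$

The function $u(p)=\sum\lambda_lv_l(p)-a(x-\bar x)$ vanishes at $\bar p$ together with its gradient. Put

$$\omega(t)=t+\max_{\|p-\bar p\|\le t}\|Du(p)\|,\qquad\Omega(p)=\int_0^{\|p-\bar p\|}\omega(t)\,dt .$$

Then $\omega$ is continuous and increasing with $\omega(0)=0$. Hence $\Omega\in C^1$, and $|u|\le\Omega$.

If R$_0$ fails, we can take $\lambda\ge0$. Choose the $C^1$-function $g(p)=\int_0^{\|p-\bar p\|}\sqrt{\omega(t)}\,dt$, for which $\varphi(\bar x)=0$. Suppose $g$ has a locally Lipschitz exact transformation. Then $\varphi$ is locally Lipschitz. For $x_t=\bar x-ta^T$, $t\downarrow0$, and $p_t=(x_t,y_t)$ with $y_t\in Y_*(x_t)$, we get $g(p_t)=O(t)$. Thus $p_t\to\bar p$, and

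$$t\|a\|^2\le u(p_t)\le\Omega(p_t)\le\sqrt{\omega(\|p_t-\bar p\|)}\;g(p_t)=o(t).$$

This is a contradiction.

**b.** (i)⇒(ii). Take $c=1$. By Lemma 2, $E$ is strictly differentiable at every point of the relatively closed set

$$\Sigma=\{(x,z)\mid E(x,z)=\varphi(x)\}=\{(x,z)\mid z\in Y_*(x)\}.$$

Lemma 3 with $\varepsilon=(E-\varphi)/2$ gives a $C^1$-function $G$ that equals $\varphi$ on $\Sigma$ and exceeds $\varphi$ elsewhere.

(ii)⇒(iii). Take $Z'=Z$ and $H=G(x,z)-t$.

(iii)⇒(i). Suppose (11) holds, and choose $g=\sum|\lambda_l|v_l+\Omega$. On $\Gamma$,

$$g\ge\Big|\sum\lambda_lv_l\Big|+|u|\ge|a(x-\bar x)|,\qquad g(\bar p)=0 .$$

Hence $\bar w=(\bar x,0)$ belongs to $\hat M$ and is not an interior point. In any description (10), compactness gives $z\in Z'$ with $H(\bar w,z)=0$.

Near $\bar w$, the set $\hat M$ contains both half-spaces $t\le\pm a(x-\bar x)$. So $D_wH(\bar w,z)$ is nonnegative on two distinct half-spaces through the origin, and must vanish. This contradicts (iii).

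If the $v_l$ are $C^2$-functions, the same argument works with $\Omega=C\|p-\bar p\|^2$, $C$ large, because $|u|\le\Omega$ is needed only for $x$ near $\bar x$ and $y\in Z$. In that case $g\in C^2$.

**c.** (i)⇒(ii). Fix a closed ball $B\subset U$, and take $m$ and $c$ from Lemma 4. The set

$$O=\{(x,z)\in\operatorname{int}B\times\mathbb R^r\mid E(x,z)<m+2\}$$

is open and bounded. By R$_2$ and Lemma 5, $E$ is $C$-majorized at all points of $O$ with one constant $C$. On every ball in $O$, the function $E-C\|\cdot\|^2$ is concave by Lemma 6, and $E+\mu\|\cdot\|^2$ is convex by Lemma 4. A function with these two properties has a Lipschitz gradient [2, Corollary 3.3.8].

Choose a smooth function $\theta$ with $0\le\theta'\le1$, equal to the identity on $(-\infty,m+\frac12]$ and constant on $[m+1,\infty)$. Put

$$G_B=\theta\circ E=\theta\circ\tilde E.\tag{12}$$

This function is $C^{1,1}$ on $O$ and constant where $E>m+1$. Hence it is $C^{1,1}$ on $\operatorname{int}B\times\mathbb R^r$. It is exact over $B$ by Lemma 2a and $\varphi\le m$.

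Finally, take a smooth, locally finite partition of unity $(\chi_i)$ on $U$, subordinate to the interiors of such balls $B_i$. Then $G=\sum\chi_i(x)G_{B_i}(x,z)$ is exact and of class $C^{1,1}$.

(ii)⇒(iii). On a closed ball in $U$, the functions $G(\cdot,z)-C\|\cdot\|^2$, $z\in Z$, are concave for a common $C$. So is their minimum $\varphi-C\|\cdot\|^2$. On a smaller ball, this function is the minimum of affine functions $ax+b$, with $(a,b)$ in a compact set $Z'$. Take $H=C\|x\|^2+ax+b-t$.

(iii)⇒(iv) is clear.

(iv)⇒(i). By the last paragraph of part b, R$_1$ holds. Thus $\kappa$ is finite and the results of Section 3 apply. Suppose $\kappa$ is unbounded near $\bar p=(\bar x,\bar y)\in\Gamma$. We construct one function $g\in C^2$ that violates (iv).

*Step 1: test functions.* For $p_0=(x_0,y_0)\in\Gamma$ and $\epsilon>0$ let

$$g_0(p)=\|p-p_0\|^2+\epsilon\sum_{l\in L_0(p_0)}v_l(p).\tag{13}$$

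Its value function satisfies $\varphi_0\ge0=\varphi_0(x_0)$. We claim that

$$\limsup_{h\to0}\frac{\varphi_0(x_0+h)}{\|h\|^2}\ge\kappa(p_0)^2.\tag{14}$$

We may assume that the left side is finite and that $\kappa(p_0)>0$. Take $\lambda$ with $\|\lambda D_yv\|=1$ and $a=\lambda D_xv\ne0$ at $p_0$. Put $x_t=x_0+ta^T/\|a\|$, and let $y_t$ minimize $g_0(x_t,\cdot)$ on $Y(x_t)$.

All terms of (13) are nonnegative on $\Gamma$. Hence $\|y_t-y_0\|=O(t)$ and $v_l(x_t,y_t)=O(t^2)$ for $l\in L_0(p_0)$. Taylor expansion of $\sum\lambda_lv_l$ gives

$$t\|a\|+\lambda D_yv\,(y_t-y_0)=O(t^2).$$

Therefore $\varphi_0(x_t)\ge\|y_t-y_0\|^2\ge\|a\|^2t^2-O(t^3)$. Taking the supremum over $\lambda$ proves (14).

*Step 2: $\kappa$ is also unbounded near $\bar p$ on the set where $x\ne\bar x$.* Otherwise there is an open neighborhood $W$ of $\bar p$ such that $\kappa$ is bounded on $\{p\in\Gamma\cap W\mid x\ne\bar x\}$. Take any $p_0=(\bar x,y_0)\in\Gamma\cap W$ and use (13) with $\epsilon=1$. The only minimizer at $\bar x$ is $y_0$. So for $x$ near $\bar x$, all minimizers $y$ satisfy $(x,y)\in W$.

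Apply Lemma 5 with $c=0$ on a fixed ball around $\bar x$. It shows that $\varphi_0$ is $C_1$-majorized at all $x\ne\bar x$ near $\bar x$, with $C_1$ independent of $p_0$. At $\bar x$ it is majorized with some constant. Together with $\varphi_0\ge0=\varphi_0(\bar x)$, this gives $D\varphi_0(\bar x)=0$.

By Lemma 6, $\varphi_0-C_1\|x-\bar x\|^2$ is concave near $\bar x$, and hence nonpositive there. Now (14) gives $\kappa(p_0)^2\le C_1$. So $\kappa$ is bounded on $\Gamma\cap W$, a contradiction.

*Step 3: gluing.* By Step 2 there are points $p_k=(x_k,y_k)\to\bar p$ in $\Gamma$ with $x_k\ne\bar x$ and $1\le\kappa_k:=\kappa(p_k)\to\infty$. After passing to a subsequence, the $x_k$ are distinct and the numbers $\rho_k=\|p_k-\bar p\|$ satisfy $\rho_{k+1}\le\rho_k/4$.

Let $g_k$ be the function (13) for $p_k$ and $\epsilon=\rho_k$, with value function $\varphi_k$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ near $0$ and supported in the ball of radius $\frac12$. The functions $\chi_k(p)=\chi((p-p_k)/\rho_k)$ have disjoint supports. Define

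$$g(p)=\|p-\bar p\|^4+\sum_k\chi_k(p)\Big(\frac{g_k(p)}{\kappa_k}-\|p-\bar p\|^4\Big).$$

On the support of $\chi_k$, the derivatives of $g_k$ of order $j=0,1,2$ are $O(\rho_k^{2-j})$. Those of the $k$-th summand are therefore $O((\kappa_k^{-1}+\rho_k^2)\rho_k^{2-j})=o(\rho_k^{2-j})$. It follows that $g$ is $C^2$, also at $\bar p$.

On $\Gamma$ we have $g\ge0$, with zeros exactly at $\bar p$ and the $p_k$. Thus $\varphi\ge0$, $\varphi(\bar x)=\varphi(x_k)=0$ and $Y_*(x_k)=\{y_k\}$. For $x$ near $x_k$, the minimizers lie in the region where $g=g_k/\kappa_k$, so that $\varphi(x)\ge\varphi_k(x)/\kappa_k$. By (14),

$$\limsup_{h\to0}\frac{\varphi(x_k+h)}{\|h\|^2}\ge\kappa_k.\tag{15}$$

*Step 4: the contradiction.* Let (10) be a regular description of class $C^{1,1}$ at $\bar w=(\bar x,0)$. The points $w_k=(x_k,0)$ lie in $\hat M$ but not in its interior. So for large $k$ there is $z_k\in Z'$ with $H(w_k,z_k)=0$. Since $\hat M\supset U\times(-\infty,0]$, we have $D_wH(w_k,z_k)=(0,-\alpha_k)$ with $\alpha_k\ge0$.

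Along a subsequence, $z_k$ converges to an index active at $\bar w$. By regularity, $\alpha_k\to\alpha>0$. Evaluating $H(\cdot,z_k)$ at the feasible point $(x_k+h,\varphi(x_k+h))$ gives

$$0\le-\alpha_k\varphi(x_k+h)+C\big(\|h\|^2+\varphi(x_k+h)^2\big)$$

for small $h$, with $C$ independent of $k$. Since $\varphi(x_k+h)\to0$ as $h\to0$, the left side of (15) is at most $C/\alpha_k$. This contradicts $\kappa_k\to\infty$. □

In the setting of [15, Theorem 3a], LICQ can thus be replaced by MFCQ and (2), and the finitely many constraints by one.

**Corollary 1** *Suppose $Y(x)\subset\operatorname{int}Z$ for all $x\in\mathbb R^n$, where empty sets are allowed. Let $K\subset\mathbb R^n$ be compact, and let MFCQ and (2) hold for all $x\in K$, $y\in Y(x)$. Then there is $G\in C^1(\mathbb R^n\times\mathbb R^r)$ such that (9) holds for all $x\in K$.*

**Proof.** Let $U$ be the set of all $x$ for which $Y(x)$ is nonempty and satisfies MFCQ. This set is open, A$_{\rm EB}$ and R$_0$ hold over it, and $K'=K\cap U=\{x\in K\mid Y(x)\ne\emptyset\}$ is compact. If $K'$ is empty, take $G=1$. Otherwise apply Lemma 3 to $E$ with

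$$\Sigma=\{(x,z)\mid x\in K',\ z\in Y_*(x)\},\qquad\varepsilon=\tfrac12(E-\varphi)+\operatorname{dist}(x,K').$$

This gives a $C^1$-function $G_0$ that is exact over $K'$. Put $G=\chi G_0+1-\chi$, where $\chi\in C_c^\infty(U)$ equals $1$ on $K'$. □

**Corollary 2** *Let (1) hold, and let the full gradients $Dv_l(p)$, $l\in L_0(p)$, be linearly independent at every $p\in\Gamma$. Then all $g\in C^1$ have locally Lipschitz exact transformations if and only if MFCQ holds on $\Gamma$. They all have exact $C^1$-transformations if and only if LICQ holds on $\Gamma$.*

**Proof.** The independence implies A$_{\rm EB}$. It also makes R$_0$ equivalent to MFCQ, and R$_1$ equivalent to LICQ. □

**Remark 1** For $C^1$-data, the construction in Theorem 1b uses $\varphi$ and is only an existence proof. For $C^2$-data, Lemmas 2b and 4 show that the explicit function (12) is already $C^1$ on $\operatorname{int}B\times\mathbb R^r$ under R$_1$. Each of its values requires one strongly convex program (8). By (7), its $x$-gradient at an active index is that of the lower level Lagrangian, for any choice of multiplier. If every point of $Z$ is within distance $\delta$ of a fixed grid $Z_d\subset Z$, then (5) gives

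$$0\le\min_{z\in Z_d}G_B(x,z)-\varphi(x)\le\tfrac c2\delta^2,\qquad x\in B.$$

**Remark 2** In Theorem 1c(ii), $C^{1,1}$ cannot be replaced by $C^2$, even for a fixed index set. Take $U=(-1,1)$, $Y=[0,1]$ and $g=(y-x)^2$. An exact $G\in C^2$ would satisfy $DG(x,\max\{x,0\})=(2\min\{x,0\},0)$. Its Hessian at the origin would map $(1,0)^T$ to $(2,0)^T$ and $(1,1)^T$ to $0$. No symmetric matrix does this.

## 5 Transformation by substitution

The constructions of [15] and [16] have the form $G(x,z)=g(x,T(x,z))$, with $T$ independent of $g$. Smooth maps $T$ are obtained there from LICQ, under which the sets $Y(x)$ for nearby $x$ are even diffeomorphic (see also [9, Theorem 2.1]). We now determine when such maps exist.

A *$C^k$-substitution near $\bar x\in U$* is a map $T:U_0\times Z'\to\mathbb R^r$ with

$$T(x,Z')=Y(x)\qquad\text{for all }x\in U_0.$$

Here $U_0$ is an open neighborhood of $\bar x$, $Z'$ is a compact metric space, and $T$ and its $x$-derivatives up to order $k$ are continuous on $U_0\times Z'$. Finitely many charts are included by taking a disjoint union for $Z'$.

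In contrast to R$_1$ and R$_2$, the relevant conditions involve the inactive constraints.

**S$_1$:** *There are a closed ball $B\subset U$ around $\bar x$, a constant $b$, and a continuous nondecreasing function $\sigma$ with $\sigma(0)=0$, such that every $p\in\Gamma$ with $x\in B$ admits a matrix $A$ satisfying*

$$\|A\|\le b,\qquad\|D_xv_l(p)+D_yv_l(p)A\|\le\sigma(v_l(p))\quad\text{for all }l\in L.\tag{16}$$

**S$_2$:** *S$_1$ holds with $\sigma(s)=b\sqrt s$.*

**Theorem 2** *Let (1) hold, let $k\in\{1,2\}$ and $v_l\in C^k$, and let MFCQ hold on $Y(\bar x)$. A $C^k$-substitution near $\bar x$ exists if and only if S$_k$ holds. In that case $Z'$ can be chosen in a Euclidean space, with $T$ jointly $C^1$ for $k=1$ and a polynomial of degree at most three for $k=2$.*

**Proof.** Let $T$ be given, and let $B\subset U\cap U_0$ be a closed ball around $\bar x$. For $y=T(x,z)$ take $A=D_xT(x,z)$, which is bounded on $B\times Z'$. The functions $u_l(x,z)=v_l(x,T(x,z))$ are nonnegative, and $D_xu_l=D_xv_l+D_yv_lA$.

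Since $D_xu_l$ vanishes wherever $u_l$ does, compactness shows that

$$\sigma_0(s)=\max\big(\{0\}\cup\{\|D_xu_l(x,z)\|\mid l\in L,\ (x,z)\in B\times Z',\ u_l(x,z)\le s\}\big)$$

tends to $0$ as $s\downarrow0$. Thus S$_1$ holds with $\sigma(s)=\int_1^2\sigma_0(st)\,dt$.

For $k=2$ we use the argument behind Glaeser's inequality [7]. Taylor expansion and $u_l\ge0$ give constants $C,t_0>0$ with $\|D_xu_l\|\le u_l/t+Ct$ on $B\times Z'$ for $0<t\le t_0$. Where $u_l>0$, take $t$ to be a fixed small multiple of $\sqrt{u_l}$. This proves S$_2$.

Conversely, let S$_k$ hold. Shrink $B$ so that MFCQ holds on the compact set $Q=\Gamma\cap(B\times Z)$. Then there is $\delta>0$ such that every $p\in Q$ admits $\xi$ with

$$\|\xi\|\le1,\qquad D_yv_l(p)\xi\ge\delta-v_l(p)/\delta\quad\text{for all }l\in L.\tag{17}$$

Indeed, at each point the second group of inequalities holds strictly for a suitable $\xi$ and small $\delta$. It persists nearby in $Q$ and under a decrease of $\delta$.

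Let $Z'$ be the compact set of all $z=(x',y',A,\xi)$ such that $p'=(x',y')\in Q$ and (16), (17) hold at $p'$. Define

$$T(x,z)=y'+Ah+\tau(h)\xi,\qquad h=x-x',$$

with a function $\tau\ge0$ still to be chosen. Write $t=\|h\|$ and $s=v_l(p')$. If $t\le1$ and $\tau(h)\le\min\{t,\delta/2\}$, Taylor expansion gives

$$v_l(x,T(x,z))\ge\tfrac s2-\sigma(s)t+\delta\tau(h)-\omega(t)t .$$

Here $\omega$ is continuous and nondecreasing, vanishes at $0$, and is independent of $l$, $z$ and $\tau$. For $k=2$ it can be taken linear.

Let $\bar\sigma$ bound all $\sigma(v_l)$ on $Q$. Distinguishing the cases $s\ge2\bar\sigma t$ and $s<2\bar\sigma t$, we find $s/2-\sigma(s)t\ge-\sigma(2\bar\sigma t)t$. For $k=2$ we use instead $s/2-b\sqrt s\,t\ge-b^2t^2/2$. In both cases,

$$v_l(x,T(x,z))\ge\delta\tau(h)-\omega_1(t)t,$$

where $\omega_1$ has the properties just listed for $\omega$. The right-hand side is nonnegative for

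$$\tau(h)=\frac1\delta\int_0^{2\|h\|}\omega_1(s)\,ds .$$

This function is $C^1$ and $o(\|h\|)$. For $k=2$ it is a multiple of $\|h\|^2$.

Shrink $B$, and with it $Q$ and $Z'$, until the restrictions on $t$ and $\tau$ hold for all $x,x'\in B$. All constants remain valid. Then $T(x,Z')\subset Y(x)$ for $x\in B$, and the indices with $x'=x$ give equality. □

**Corollary 3** *Let (1) hold, let $v_l\in C^2$, and let MFCQ hold on $\Gamma$. With S$_k$ required at every $\bar x\in U$,*

$$\text{LICQ}\ \Rightarrow\ \text{S}_2\ \Rightarrow\ \text{S}_1\ \Rightarrow\ \text{R}_2\ \Rightarrow\ \text{R}_1\ \Rightarrow\ \text{R}_0 .$$

*None of these implications can be reversed, even for polynomial $v_l$.*

**Proof.** Let LICQ hold at $\bar p$ and put $I=L_0(\bar p)$. The matrix $A=-(D_yv_I)^+D_xv_I$, formed with the pseudoinverse, is continuous near $\bar p$ and makes the residuals in (16) vanish for $l\in I$. The other $v_l$ are locally bounded away from zero. Compactness gives S$_2$. For active constraints, (16) reduces to (3), so S$_1$ implies R$_2$. The remaining implications are clear.

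Example 1 satisfies S$_2$ but not LICQ. Example 2 satisfies R$_0$ but not R$_1$. Example 3 with $\vartheta=\frac12$ satisfies R$_1$ but not R$_2$.

On the edge in Example 3, the matrix in (16) must be (4). The constraint $y_1\ge0$ then requires

$$\vartheta x^{\vartheta-1}\le\sigma(x^\vartheta)\qquad\text{for small }x>0 .$$

For $\vartheta=1$ this excludes S$_1$, although R$_2$ holds. For $\vartheta=\frac32$ it excludes S$_2$.

It remains to verify S$_1$ for $\vartheta=\frac32$. Put $A_1=\frac32y_1^{1/3}\min\{1,2-2y_1\}$, which vanishes for $y_1\in\{0,1\}$. The continuous function $e=D_xq+D_{y_1}q\,A_1$ vanishes on the edge. By Tietze's theorem, there is a continuous function $A_2$ on $\Gamma$ that equals $0$ where $y_2\in\{0,2\}$ and equals $e$ where $y_2=q$. For $A=(A_1,A_2)^T$, each residual in (16) is continuous and vanishes where its constraint is active. A function $\sigma$ is now obtained as in the proof of Theorem 2. □

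In Example 3 with $\vartheta=1$, every $g\in C^2$ therefore has an exact $C^{1,1}$-transformation, while no $C^1$-substitution exists near $x=0$. Theorem 1 thus covers index set mappings that no smooth change of the index variable can treat.
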